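# Minimum $L_k$ path partitioning—Two elementary arguments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $n$ positive numbers is to be cut into $p$ pieces whose sums are as close as possible, in the $L_k$ norm with $k\ge 1$, to a given target. We give a short self-contained proof of the $O(pn)$ bound of Ho, Tamir and Wu, counting each evaluation of a piece's cost as one step. The proof streamlines the SMAWK search but keeps its two basic steps. We also give a simpler algorithm that uses neither step. It takes $O(\rho pn)$ time, where $\rho$ is the ratio of the average number to the smallest, so it recovers the bound only when $\rho$ is bounded.

*Keywords:* Path partitioning; Dynamic programming; Convexity; Matrix searching

## 1. Introduction

Let $x_1,\ldots,x_n$ be positive reals, with prefix sums $X_0=0$ and $X_i=x_1+\cdots+x_i$. Fix an integer $1\le p\le n$ and reals $\mu$ and $k\ge1$, and put $f(y)=|y-\mu|^k$. The *minimum $L_k$ path partitioning problem* asks for cuts $0=h_0<h_1<\cdots<h_p=n$ that minimize

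$$\sum_{j=1}^{p} f(X_{h_j}-X_{h_{j-1}}).$$

Throughout, an arithmetic operation, a comparison or an evaluation of $f$ counts as one step.

Balanced partitions of this kind are used to reduce the number of gray levels in an image [7]. Ho, Tamir and Wu [6] solved the problem in $O(pn)$ time by verifying a Monge inequality and invoking algorithms such as those of Wilber [10] and Galil and Park [4]. These are built on the SMAWK matrix search of Aggarwal et al. [1]. The simplest earlier route we know extends each triangular stage of the dynamic program to a full totally monotone matrix and applies SMAWK directly, as is done for quantization [5,11]. A compact account of SMAWK is in [3, Section 2.2]. Chi and Lian [2] recently obtained $O(n\log(p+1))$ time for general Monge costs, by a longer argument that also calls SMAWK.

In Section 2 we prove the $O(pn)$ theorem in full, using only the convexity of $f$. Thinning the candidate cuts and interpolating between solved endpoints are both ideas of [1], and indexing the endpoints by powers of two is a familiar way to implement them. Our change is to define one comparison rule at all nonnegative integers. No matrix then has to be completed, the thinning needs no test for an empty or a full stack, and the interpolation has no boundary cases. Relative to the direct use of SMAWK, this simplifies the details and not the method.

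In Section 3 we replace the method by a single sweep, based on the fact that an optimal cut can be placed near the midpoint of its neighbors. The sweep is proved to take $O(pn)$ time only when the average of the $x_i$ is at most a constant times their minimum. We have not found a proof of the unrestricted theorem that avoids the ideas of [1].

## 2. A direct proof of the $O(pn)$ bound, $k\ge1$

For $1\le j\le i\le n$, let $c(i,j)$ be the least cost of cutting $(x_1,\ldots,x_i)$ into $j$ nonempty pieces. Then $c(i,1)=f(X_i)$, and for $j\ge2$,

$$c(i,j)=\min_{j-1\le r<i} g_r(i),\qquad g_r(i)=c(r,j-1)+f(X_i-X_r). \tag{1}$$

The prefix sums take $O(n)$ time, and an optimal partition can be traced back from the minimizers in (1). It therefore suffices to fix $j\ge2$, assume that stage $j-1$ is known, and find a minimizer for every $i$ in $O(n)$ total time.

Call $j-1,\ldots,n-1$ the *candidates*. For $j\le i\le n$, let $a(i)$ be the smallest minimizer in (1). Put $a(i)=j-1$ for $0\le i<j$, and $a(i)=n-1$ for $i>n$.

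**Definition 1.** Let $r<s$ be candidates and let $i\ge0$ be an integer. We say that $s$ *beats* $r$ at $i$ if either $i>n$, or $s<i\le n$ and $g_s(i)<g_r(i)$.

This can be tested in constant time. In each of the three ranges of $i$, the definitions give

$$\text{at } i,\ a(i) \text{ beats every smaller candidate and is beaten by no larger one.} \tag{2}$$

**Lemma 1.** *If $s$ beats $r$ at $i$, then it does so at every $i'>i$. The function $a$ is nondecreasing.*

**Proof.** For $r<s<i\le n$, the difference $g_r(i)-g_s(i)$ equals a constant plus $f(y+h)-f(y)$, where $y=X_i-X_s$ and $h=X_s-X_r>0$. By convexity it is nondecreasing in $i$. This proves the first claim for $i'\le n$, and for $i'>n$ it holds by definition. If $a(i')<a(i)$ for some $i'>i$, then $a(i)$ beats $a(i')$ at $i$, hence at $i'$, contrary to (2). $\square$

For a positive integer $d$, a *$d$-list* is an increasing list of candidates that contains $a(0),a(d),a(2d),\ldots$.

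**Lemma 2.** *A $d$-list $L$ can be thinned in $O(|L|)$ time to a $d$-list of length at most $n/d+2$.*

**Proof.** Keep $L$ doubly linked, and write $r_0,r_1,\ldots$ for its current entries. Start with $t=0$, and repeat the following step until $r_t$ is the last entry.

> If $r_{t+1}$ beats $r_t$ at $td$, delete $r_t$ and decrease $t$ by one. Otherwise increase $t$ by one.

Nothing is beaten at $0$, so $t$ stays nonnegative. Both moves preserve the property that

$$r_{u+1}\text{ does not beat } r_u \text{ at } ud,\qquad 0\le u<t. \tag{3}$$

A deleted entry $r_t$ is thus beaten at $td$, and fails to beat $r_{t-1}$ at $(t-1)d$. By Lemma 1 and (2), it is not $a(i)$ for any $i\ge td$ or any $i\le(t-1)d$. Hence $L$ remains a $d$-list.

By (3) and Definition 1 we always have $(t-1)d\le n$, so the final length $t+1$ is at most $n/d+2$. The number of increases is the number of deletions plus the final value of $t$, so there are $O(|L|)$ steps. $\square$

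Given a $d$-list $L$, we now compute $a(i)$ at all multiples $i$ of $d$. If $d>n$, these values are known by definition. Otherwise we proceed as follows.

1. Thin $L$ by Lemma 2.
2. Since $L$ is also a $2d$-list, recursively compute $a$ at the multiples of $2d$, using a copy of $L$.
3. For $i=d,3d,5d,\ldots$ up to $n$, scan $L$ from $a(i-d)$ to $a(i+d)$. Hold the first entry, and replace the held entry whenever the scanned entry beats it at $i$.

Both ends of each scan belong to $L$. So does $a(i)$, which lies between them by Lemma 1. By (2), the entry held at the end is $a(i)$.

Each scan starts where the preceding one stopped, so step 3 takes $O(|L|+n/d)$ time. We begin with $d=1$ and the list of all candidates. By Lemma 2, the call with parameter $d\le n$ receives at most $2n/d+2$ entries, and so spends $O(n/d)$ time outside the recursion. The sum over $d=1,2,4,\ldots$ is $O(n)$. Doing this for $j=2,\ldots,p$ proves the main theorem of [6].

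**Theorem 3.** *Let $\mu$ and $k\ge1$ be real. A minimum $L_k$ partition of $n$ positive numbers into $p$ consecutive nonempty pieces can be found in $O(pn)$ time.*

## 3. Numbers of comparable size

Section 2 compares candidates one stage at a time. We can also use the fact that two consecutive pieces have the same cost function, so that the length of one nearly determines the length of the next. This resembles the way Max [8] generates successive quantizer levels from local optimality conditions. Tatti [9] also prunes a segmentation dynamic program by a necessary condition, for different costs.

Fix $j\ge2$ again. For each candidate $r$, let $q(r)$ be the cut preceding $r$ in a partition attaining $c(r,j-1)$, so that $q(r)=0$ when $j=2$. Suppose that $q$ is nondecreasing, and define the *window* $[u_r,v_r]$ by

$$u_r=X_{r-1}+X_r-X_{q(r)},\qquad v_r=X_r+X_{r+1}-X_{q(r)}.$$

Then

$$v_r-u_r=x_r+x_{r+1},\qquad v_r-u_{r+1}=X_{q(r+1)}-X_{q(r)}\ge0, \tag{4}$$

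the second relation holding for $r<n-1$.

**Lemma 4.** *For each $j\le i\le n$, some minimizer $r$ in (1) satisfies $u_r\le X_i\le v_r$.*

**Proof.** Let $r$ be a minimizer and write $q=q(r)$. The function $y\mapsto f(y-X_q)+f(X_i-y)$ is convex and symmetric about $m=(X_q+X_i)/2$. Moving the cut $r$ to a prefix sum closer to $m$ therefore does not increase the cost.

If $X_i<u_r$, then $X_{r-1}$ is closer to $m$ than $X_r$ is. Also $q<r-1$, because $u_r>X_i>X_r$. Thus $r-1$ is a minimizer. If $X_i>v_r$, then $X_{r+1}$ is closer to $m$ than $X_r$ is. Also $r+1<i$, because $X_i>v_r>X_{r+1}$. Thus $r+1$ is a minimizer.

By the first case, the smallest minimizer satisfies $u_r\le X_i$. Take the largest minimizer $r$ with this property. If $X_i>v_r$, then $r+1$ is a minimizer, and $u_{r+1}\le v_r<X_i$ by (4). This contradicts the choice of $r$. $\square$

To compute stage $j$, move a pointer along the sorted prefix sums to the positions

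$$u_{j-1},\ v_{j-1},\ u_j,\ v_j,\ \ldots,\ u_{n-1},\ v_{n-1}$$

in turn. While crossing $[u_r,v_r]$, evaluate $g_r(i)$ for each $i>r$ with $X_i$ in that window, and record the best candidate seen for $i$. By Lemma 4, this gives a minimizer $b(i)$ for every $j\le i\le n$.

The next stage needs nondecreasing minimizers, so we replace $b(i)$ by $\max\{b(i-1),b(i)\}$ for $i=j+1,\ldots,n$ in order. This preserves optimality. Indeed, if $s=b(i-1)>r=b(i)$, then $g_r-g_s$ is nonnegative at $i-1$, and hence at $i$ by the proof of Lemma 1.

The pointer reaches the first window in $O(n)$ steps. By (4), it then travels a total distance of at most $2X_n$ forward and $X_n$ backward, in fewer than $2n$ moves. With $\delta=\min_i x_i$, a move of length $\ell$ meets at most $\ell/\delta+1$ prefix sums. A stage therefore takes $O(n+X_n/\delta)$ time. Since $X_n\ge n\delta$, we obtain the following.

**Theorem 5.** *Let $\mu$ and $k\ge1$ be real, and let $\rho=X_n/(n\min_i x_i)$. The window sweep finds a minimum $L_k$ partition in $O(\rho pn)$ time. In particular, it takes $O(pn)$ time on inputs with bounded $\rho$.*

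Both proofs apply unchanged to any convex function $f:\mathbb R\to\mathbb R$ that can be evaluated in constant time.
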